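# Refresh and Fit: Extending Arbitrary Sample Clusterings in Polynomial Time for Bounded U-Statistic Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Most clustering algorithms partition a finite sample, whereas the statistical goal is a partition of the space from which the sample was drawn. The usual way to connect the two is to confine the algorithm to a small function class. We show that post-processing can replace this restriction. Fix a list of quality measures, each the mean of a bounded function of $r$ labeled points. Our algorithm takes any labeling of $n$ i.i.d. points, however it was computed, together with $O(n\log^2 n)$ fresh unlabeled points. In polynomial time it constructs a clustering of the whole space. With high probability, the true qualities of this clustering match the empirical qualities of the input up to $r^{5/4}n^{-1/2}$ times logarithmic factors. No geometry or smoothness is assumed. The output is randomized in general, and deterministic for atomless distributions on $\mathbb R^d$.

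The result covers partitions with an unrestricted number of clusters, hierarchies, rankings and, for Lipschitz objectives, embeddings into a cube of fixed dimension. For such objectives, approximation guarantees for the discrete problem therefore carry over to the statistical problem with this additive loss. For labelings with $K$ labels, the loss is optimal up to a power of $\log n$.

**Keywords:** clustering, out-of-sample extension, hierarchical clustering, U-statistics, rates of convergence

## 1. Introduction

A clustering objective defines two problems. In the discrete problem we are given $n$ points and look for a partition with a small empirical cost $Q_n$. In the statistical problem the points are a sample from a distribution $\mathbb P$, and we look for a partition of the entire space with a small true cost $Q$. Most algorithms address the first problem. The second is the one that matters when the clustering has to describe future data.

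Bubeck and von Luxburg (2009) argued that the two problems call for different methods. They exhibited a function which is optimal on every sample but whose true cost stays away from the optimum. They concluded that one should optimize over a small class of functions, and proposed nearest neighbor clustering for this purpose. This remedy has a price. It gives no guarantee for the many algorithms that search through all partitions of the sample, or through all trees on it.

In their example the labels of the sample are correct, and the failure lies in the labels assigned elsewhere. This suggests a question: *can every clustering of a sample be extended to the whole space, efficiently and without a loss in quality?*

Uniform convergence suggests that the answer is no. There are $K^n$ labelings and $e^{\Theta(n\log n)}$ hierarchies on $n$ points, and an algorithm may choose among them after seeing the data.

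We prove that the answer is yes for objectives built from bounded U-statistics, provided that $O(n\log^2n)$ fresh unlabeled points are available. For objectives of fixed order the loss is $n^{-1/2}$ up to logarithms, uniformly over all spaces, distributions and input clusterings. One can thus solve the discrete problem by any method and deal with generalization afterwards.

Section 2 states the main theorem, its consequence for optimization, and a lower bound. Section 3 presents the algorithm. Section 4 applies it to the standard objectives and to hierarchies, rankings and embeddings. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendix.

## 2. General Extension Results

Let $\mathbb P$ be a probability measure on a measurable space $\mathcal X$, and write $[K]=\{1,\dots,K\}$. A *clustering* is a measurable function $f:\mathcal X\to[K]$. A *randomized clustering* may also use random numbers, drawn independently for each point that it labels.

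A *kernel of order $r$* is a measurable function $h:(\mathcal X\times[K])^r\to[0,1]$ that is symmetric in its $r$ arguments. It defines a true quality for clusterings $f$ and an empirical quality for labelings $z\in[K]^n$ of an i.i.d. sample $X_1,\dots,X_n$:
$$
Q^h(f)=\mathbb E\,h\big((X_1,f(X_1)),\dots,(X_r,f(X_r))\big),\qquad
Q_n^h(z)=\binom nr^{-1}\sum_{|I|=r}h\big((X_i,z_i)_{i\in I}\big).
$$
Throughout, $r,K\ge2$ and $n\ge\max(r,3)$. Running time counts kernel evaluations, random draws and elementary operations on real numbers.

### 2.1 Two Extension Rules That Fail

**Example 1.** Let $\mathbb P$ be uniform on $[0,1]$ and $K=2$.

(a) *Copying the nearest sample label.* Let $f^\circ$ alternate between the two labels on $B$ intervals of equal length, and let $h$ be the fraction of its arguments whose label differs from $f^\circ$. The labeling $z_i=f^\circ(X_i)$ has cost $0$. Its nearest neighbor extension is constant on each of $n$ intervals, so its true cost tends to $1/2$ as $B\to\infty$. This rule has no rate that is uniform over objectives.

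(b) *Choosing the cheapest label.* Let $h$ indicate that two points have the same label, and let $n$ be odd. An optimal labeling has cost below $1/2$. Every new point is cheaper to add to the smaller cluster. The resulting function is constant and has true cost $1$.

### 2.2 Main Result

**Theorem 1 (Extension of arbitrary labelings).** *There are an absolute constant $C$ and an algorithm with the following property. Fix kernels $h_1,\dots,h_M$ of order $r$. Let $X_1,\dots,X_n$ be i.i.d. from any distribution $\mathbb P$, and let $z\in[K]^n$ depend on them in any way. Given these data and $O(n\log^2n)$ further independent points from $\mathbb P$, the algorithm returns a randomized clustering $f$ such that, with probability at least $1-1/n$,*
$$
\max_{a\le M}\big|Q^{h_a}(f)-Q_n^{h_a}(z)\big|\ \le\ \rho:=C\,\frac{r^{5/4}\log(nKM)\log^4 n}{\sqrt n}.
$$
*Constructing $f$ and evaluating it at a point take time polynomial in $n$, $K$ and $M$, with an exponent independent of $r$. If $\mathcal X=\mathbb R^d$ and $\mathbb P$ has no atoms, then $f$ can be made deterministic.*

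The guarantee is two-sided and holds for all listed kernels at once. It therefore covers ratios of statistics and, up to the same tolerance, side constraints. For example, one can preserve the share of each cluster in each of polynomially many prescribed regions.

Randomization is unavoidable when there are atoms: consider a point mass whose sample has been labeled half and half. When $\mathbb P$ is atomless on $\mathbb R^d$, we may also set $f(X_i)=z_i$, since this changes $f$ on a null set.

For a single kernel, let $Q^*$ be the infimum of $Q$ over all randomized clusterings.

**Theorem 2 (Discrete optimization suffices).** *Let $M=1$, $\kappa\ge1$ and $\gamma\ge0$. Suppose that $z$ is produced by a method which guarantees $Q_n(z)\le\kappa\min_{z'\in[K]^n}Q_n(z')+\gamma$. With probability at least $1-2/n$, its extension satisfies*
$$Q(f)\le\kappa Q^*+\gamma+(\kappa+1)\rho .$$

For $\kappa=1$ and $\gamma=0$, no procedure improves on this by more than a power of $\log n$, even with unlimited computation.

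**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ such that for all $r,K\ge2$ there are a finite space and a kernel of order $r$ with the following property. For every $n$ and every procedure that computes a randomized clustering $f$ from $n$ i.i.d. points, some distribution satisfies*
$$\mathbb E\,Q(f)-Q^*\ \ge\ c\min\Big\{1,\frac{r^{5/4}\log K}{\sqrt n}\Big\}.$$

## 3. Refresh and Fit

### 3.1 The Algorithm

Add the kernels $1-h_a$ to the list, and let $M$ denote its new length. Put
$$L=\log n,\qquad \ell=\log(nKM),\qquad \varepsilon=r^{5/4}\ell/\sqrt n,\qquad \beta=\sqrt n/r .$$
We may assume $\varepsilon\le1$, since otherwise any output satisfies Theorem 1.

For a probability measure $\mu$ on labeled points and a labeled point $y$, define
$$
H_a(\mu)=\int h_a\,d\mu^r,\qquad
\varphi_{a,\mu}(y)=r\Big(\int h_a(y,\cdot)\,d\mu^{r-1}-H_a(\mu)\Big).
$$
Then $\int\varphi_{a,\mu}\,d\mu=0$. Along a segment $\mu_\theta=(1-\theta)\mu+\theta\nu$ we have
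$$\frac{d}{d\theta}H_a(\mu_\theta)=\int\varphi_{a,\mu_\theta}\,d(\nu-\mu).\tag{1}$$
We estimate $\varphi_{a,\mu}$ by *probes*. For labeled points $w=(w_0,\dots,w_{2r-2})$, let
$$g_a(y;w)=\sum_{i=1}^r\big[h_a(y,w_i,\dots,w_{i+r-2})-h_a(w_0,w_i,\dots,w_{i+r-2})\big].$$

The algorithm maintains a *window* of $n$ labeled points, which is initially the input. Let $\mu^0$ be the empirical measure of the input. We measure the deviation from its statistics by
$$\Psi(\mu)=\frac1\beta\log\sum_{a}e^{\beta(H_a(\mu)-H_a(\mu^0))}\ \ge\ \max_a|H_a(\mu)-H_a(\mu^0)|.$$
Let $p_a(\mu)$ be the terms of this sum, normalized to add up to one. Set $\varphi_\mu=\sum_ap_a(\mu)\varphi_{a,\mu}$.

There are stages $j=0,\dots,J$ with weights $\lambda_j=2^j\varepsilon$, where $J$ is the last index with $\lambda_J\le\sqrt r$. Attach independent uniform numbers $u_0,\dots,u_J$ to every point. We regard them as part of the point, and the kernels ignore them. Stage $j$ starts with a function $f_j$ and uses the penalty
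$$c_j(x,k)=\lambda_j\mathbb 1\{k\ne f_j(x)\}.$$

---

**Refresh and Fit**

Set $f_0\equiv1$. For $j=0,\dots,J$:

**Refresh.** Repeat $T=\lceil5nL\rceil$ times:

- Let $\mu$ be the empirical measure of the window.
- Draw a fresh point $X$ and choose $k$ to minimize $(\varphi_\mu+c_j)(X,k)$.
- Overwrite a uniformly random position of the window with $(X,k)$.

**Fit.** Let $\mu$ be the empirical measure of the window, and set
$$\eta=\tfrac1{100}\max\{\varepsilon/r,\ \lambda_j/r^2\},\qquad m=\lceil4\ell/(\eta\lambda_j)\rceil.$$
Perform $\lceil6L\rceil$ independent runs. Each starts from $\pi_1(k|x)=(1-\frac1n)\mathbb 1\{k=f_j(x)\}+\frac1{nK}$ and, for $s=1,\dots,m$, does the following:

- Let $\nu_s$ be the law of a uniform window point with a label drawn from $\pi_s$.
- Choose $a_s$ to attain the *gap* $\Delta_s=\max_a(H_a(\nu_s)-H_a(\mu))$.
- Draw $\tau$ uniformly from $[0,1]$, and then $w_0,\dots,w_{2r-2}$ independently from $\tau^2\nu_s+(1-\tau^2)\mu$.
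- Put $R_s=2\tau\, g_{a_s}(\cdot\,;w)+c_j/4$ and $\pi_{s+1}(k|x)\propto\pi_s(k|x)e^{-\eta R_s(x,k)}$.

Among all runs and all $s\le m$, keep the rule $\pi$ with the smallest gap. Let $f_{j+1}(x)$ be the $u_j$-quantile of $\pi(\cdot|x)$. Relabel the window by $f_{j+1}$.

**Output:** $f_{J+1}$.

---

*Figure 1: The extension algorithm. Each minimum or maximum need only be attained up to an additive error $\varepsilon$.*

### 3.2 Why It Works

The refresh step transfers a good labeling to new data. Its analysis concerns the cost of the cheapest label, $\min_k\varphi_\mu(x,k)$. The minimizing label can be very sensitive to the data, but the minimum itself is approximated by a few probes. Hence a fresh point costs, on average, little more than a point already in the window.

The fit step turns a labeling into a function. A single fit is too complex to generalize at the desired rate. The next refresh, however, makes the window independent of that function, while the penalty keeps most labels in agreement with it. The next fit then only has to describe the corrections.

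Each time the penalty doubles, our bound on the length of this description falls by a factor of four. After logarithmically many stages, the last correction is simple enough for an ordinary union bound.

## 4. Extension for Popular Clustering Objectives

### 4.1 Graph Cuts, Modularity and K-means

Let $s$ be a symmetric similarity with values in $[0,1]$. Let $f_k$ indicate cluster $k$, and let $X,X',Y,Y'$ be i.i.d. from $\mathbb P$. Write $\mathrm{cut}_k=\mathbb E f_k(X)(1-f_k(X'))s(X,X')$. Four objectives studied by Bubeck and von Luxburg (2009) are sums over $k$ of the following ratios. For WSS, the $K$-means objective, we assume that the data lie in the unit ball of a separable Hilbert space.

| Objective | Numerator | Denominator |
|---|---|---|
| Ncut | $\mathrm{cut}_k$ | $\mathbb Ef_k(X)s(X,X')$ |
| RatioCut | $\mathrm{cut}_k$ | $\mathbb Ef_k(X)$ |
| BWR | $\mathrm{cut}_k$ | $\mathbb Ef_k(X)f_k(X')s(X,X')$ |
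| WSS | $\frac12\mathbb Ef_k(X)f_k(X')\lVert X-X'\rVert^2$ | $\mathbb Ef_k(X)$ |

Their modularity is $\mathrm{Mod}(f)=\mathbb E\,\mathbb 1\{f(X)=f(X')\}\big(s(X,Y)s(X',Y')-s(X,X')\big)$. The empirical versions replace each expectation by its U-statistic.

**Theorem 4 (Standard objectives).** *Under these assumptions, let $\rho=C\log(nK)\log^4n/\sqrt n$ and $n\ge4$. Every labeling $z$ has an extension $f$, computed as in Theorem 1, for which the following holds with probability at least $1-1/n$.*

1. *$|\mathrm{Mod}(f)-\mathrm{Mod}_n(z)|\le2\rho$.*
2. *For each objective $Q$ in the table whose empirical denominators at $z$ are all at least $a\ge2\rho$, we have $|Q(f)-Q_n(z)|\le8K\rho/a^2$.*

The labeling may come from spectral clustering, a semidefinite relaxation, local search or any other source.

### 4.2 Any Number of Clusters, Hierarchies, Rankings and Embeddings

We consider four kinds of *structures* on a set:

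- partitions with any number of blocks;
- rankings, with ties allowed;
- hierarchies, that is, families of nonempty subsets which contain the whole set and all singletons, and in which any two members are nested or disjoint;
- embeddings into $[0,1]^d$.

A structure on $\mathcal X$ induces one on the indices of any tuple of points. For hierarchies we add the singleton indices if necessary. A kernel is now a function with values in $[0,1]$ of $r$ points and a structure on their indices, invariant under reindexing. The qualities $Q$ and $Q_n$ are defined as before, and $Q^*$ is the infimum over measurable structures on $\mathcal X$. For embeddings we require the kernel to be $1$-Lipschitz in the embedded coordinates with respect to the maximum norm. In the other three cases put $d=1$.

**Theorem 5 (General structures).** *For each of the four kinds and each such kernel, Theorems 1 and 2 hold with $M=1$, with an arbitrary structure on the sample in place of $z$, and with*
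$$\rho=C\,d\,r^{5/4}\log^5n/\sqrt n .$$
*The output is a randomized map from $\mathcal X$ into a fixed finite structure of that kind. It can be made deterministic for atomless distributions on a Euclidean space. The running time is $n^{O(d)}$.*

Correlation clustering and the Kemeny ranking criterion are examples of order two. The hierarchical cost of Dasgupta (2016) has order three. Its population version is
$$\mathbb E\,s(X_1,X_2)\,\mathbb 1\{3\text{ belongs to the smallest induced cluster containing }1\text{ and }2\}.$$
The normalized discrete cost differs from $Q_n$ by $O(1/n)$. Charikar and Chatziafratis (2017) approximate it within a factor $O(\sqrt{\log n})$ in polynomial time. By Theorem 5, one can compute in polynomial time a randomized hierarchy of the whole space whose cost is, with high probability, at most
$$O(\sqrt{\log n})\,\big(Q^*+\log^5n/\sqrt n\big).$$
This holds for every distribution and every similarity with values in $[0,1]$.

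## 5. Relation to Previous Work

### 5.1 Consistency through Restricted Classes

For $K$-means, the centers extend a sample solution to the space. This underlies the consistency theorem of Pollard (1981) and the $n^{-1/2}$ rate of Biau et al. (2008). Clémençon (2011) treats pairwise criteria over classes of controlled complexity. Bubeck and von Luxburg (2009) obtain consistency for general objectives on $\mathbb R^d$, with rates that involve an implicit, distribution-dependent constant. Their theorems are compatible with ours. Theorem 2 shows that, for the objectives considered here, the optimizer itself need not be restricted.

### 5.2 Out-of-Sample Extensions

Bengio et al. (2004) extend spectral clusterings and embeddings through the eigenvector equation that the sample solution satisfies. Our input need not satisfy any equation or optimality condition.

### 5.3 Subsampling of Dense Optimization Problems

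The closest results compare the optimal *value* on a sample with the optimal value on the population. This line begins with Goldreich et al. (1998) and Alon et al. (2003), and Barak et al. (2011) consider larger alphabets. For additive error $\delta$, the known bounds include the following.

- Mathieu and Schudy (2008) show that $O(\delta^{-4})$ points suffice for Max-Cut.
- Bei and Wu (2026) obtain the optimal $O(\delta^{-2})$ for fixed $r$ and $K$.
- Bernasconi et al. (2026) give a bound polynomial in $r$, $\log K$ and $1/\delta$.
- Blanc and Valiant (2025), read with relabelings as the allowed corruptions, give $O(r^4\log^2K/\delta^4)$.

Some of the early methods also construct solutions. They enumerate the labelings of a subsample, which takes time exponential in a power of $1/\delta$.

Theorem 1 starts from a given solution, which need not be optimal, and constructs a population solution in polynomial time without knowing $\mathbb P$. As a by-product, $r^{5/2}\log^2K/\delta^2$ points suffice for the value, up to logarithmic factors. For the value alone with fixed $r$ and $K$, the bound of Bei and Wu is sharper by those factors.

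### 5.4 Sources of the Techniques

Greedy labeling of points in random order was analyzed by Mathieu and Schudy (2008). The fit step uses exponential weights (Freund and Schapire, 1997) to match statistics, as in Hardt and Rothblum (2010). Increasing a proximal penalty over stages with fresh data is familiar from convex optimization (Feldman et al., 2020).

Lemma 7 combines chaining and Maurey's sampling argument with sample compression (Littlestone and Warmuth, 1986), empirical Bernstein bounds (Maurer and Pontil, 2009) and a logarithmic transform in the style of Catoni (2012). The lower bound uses Freivalds' linear test, a row-and-column check in the style of Aaronson and Wigderson (2009), and birthday collisions as in Aaronson et al. (2014). Universal trees smaller than ours are known (Gawrychowski et al., 2018). We include a short construction along the same lines for completeness.

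## 6. Discussion

For bounded objectives of fixed order, the empirical quality of any sample clustering can be attained on the whole space, efficiently and up to a nearly parametric error. This holds even when the clustering is a tree chosen among all trees on the data. The remaining computational difficulty lies in the discrete problem.

The guarantee is additive, so it says little about objectives whose relevant scale is below $n^{-1/2}$, such as cuts in very sparse neighborhood graphs. The kernels must be fixed before the data are seen. The lower bound concerns the worst kernel, and particular objectives may be easier. We have not optimized the logarithms or the running time.

We leave two questions open. Is the same rate possible in polynomial time without any fresh points? Can the Lipschitz condition be dropped for objectives that only compare embedded distances?

## Appendix A. All Proofs

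The letter $C$ denotes absolute constants that may change from line to line. We use the inequalities of Bernstein, Azuma and McDiarmid in their standard forms (Boucheron et al., 2013). We also use the bound of Hoeffding (1963): a U-statistic $U$ of order $r$ on $n$ i.i.d. points, with kernel in $[0,1]$, satisfies
$$\Pr(|U-\mathbb EU|>x)\le2e^{-2\lfloor n/r\rfloor x^2}.\tag{2}$$

In proving Theorem 1 we may assume that $\varepsilon L^4$ is smaller than a suitable absolute constant, because otherwise $\rho\ge1$. Then $n$ is large, $\beta\ge1$ and $J+1\le L$. We repeatedly use
$$L\le\ell,\qquad r\ell/\sqrt n\le\varepsilon,\qquad r^{5/2}\ell^2/n=\varepsilon^2\le\varepsilon .$$

### A.1 The Cost of a Fresh Point

**Lemma 6.** *For every $\mu$ and $w\sim\mu^{2r-1}$,*
$$|g_a|\le r,\qquad \mathbb E\,g_a(y;w)=\varphi_{a,\mu}(y),\qquad \int\mathbb E\,g_a(y;w)^2\,d\mu(y)\le r.$$

**Proof** The first two claims follow from the definition. For the third, use the orthogonal Hoeffding decomposition under $\mu$:
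$$h_a(y_1,\dots,y_r)=H_a(\mu)+\sum_{\emptyset\ne S\subseteq[r]}h^{(|S|)}(y_S).$$
With $\zeta_k=\mathbb E(h^{(k)})^2$ we have $\sum_k\binom rk\zeta_k=\operatorname{Var}h_a\le1/4$.

In each summand of $g_a$, only the components containing $y$ or $w_0$ survive. Summands $i$ and $i'$ share $r-1-|i-i'|$ other arguments. For $y\sim\mu$, their product therefore has mean $2\sum_k\binom{r-1-|i-i'|}{k-1}\zeta_k$. Each value of $|i-i'|$ occurs at most $2r$ times, and $\sum_{s=0}^{r-1}\binom s{k-1}=\binom rk$. The total is at most $4r\operatorname{Var}h_a\le r$. ∎

**Lemma 7.** *Let $X_1,\dots,X_n$ be i.i.d. from $\mathbb P$, let $0<\lambda\le\sqrt r$, and fix $E\subseteq[n]$. Let $\mathcal F$ be a random list of at most $e^N$ clusterings such that $(\mathcal F,(X_i)_{i\in E})$ is independent of $(X_i)_{i\notin E}$.*

*With probability at least $1-n^{-4}$, the following holds for all $z\in[K]^n$, all probability vectors $p$ on $[M]$ and all $f\in\mathcal F$. Let $\mu$ be the empirical measure of $y_i=(X_i,z_i)$, and put $\varphi=\sum_ap_a\varphi_{a,\mu}$ and $c(x,k)=\lambda\mathbb 1\{k\neq f(x)\}$. Then*
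$$\int\min_k(\varphi+c)(x,k)\,d\mathbb P(x)\le\int c\,d\mu+C\Big(L\varepsilon+\lambda\sqrt{N/n}+\lambda\sqrt r\,|E|/n\Big).$$

**Proof** Write $G(x)=\min_k(\varphi+c)(x,k)$, and write $\mathbb PD=\int D\,d\mathbb P$. We approximate $G$ from above by a decreasing sequence of functions with short descriptions.

*Step 1: upper approximations.* Fix the sample, $z$, $p$ and $f$. Draw probes by choosing $a\sim p$ and $w\sim\mu^{2r-1}$. Put $\sigma(y)^2=\mathbb Eg_a(y;w)^2$. By Lemma 6, $\sigma\le r$ and $\int\sigma^2d\mu\le r$.

For $m\ge\ell$ independent probes, let $\bar g(y)$ be their mean and $\hat\sigma(y)^2$ their mean square. Apply Bernstein's inequality to $g$ and to $g^2$, whose variance is at most $r^2\sigma^2$. For each $y$, with probability at least $1-4e^{-4\ell}$,
$$|\bar g-\varphi|\le C\big(\sigma\sqrt{\ell/m}+r\ell/m\big),\qquad|\hat\sigma^2-\sigma^2|\le\sigma^2/2+Cr^2\ell/m .$$
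Define $B_m=\bar g+C_0(\hat\sigma\sqrt{\ell/m}+r\ell/m)$ with a large absolute constant $C_0$. Always $|B_m|\le Cr$, and on the event above
$$\varphi(y)\le B_m(y)\le\varphi(y)+C\big(\sigma(y)\sqrt{\ell/m}+r\ell/m\big).\tag{3}$$
By a union bound and Markov's inequality, some choice of the probes makes (3) hold at every $y_i$, and also at $(x,k)$ for all $k$ and all $x$ outside a set of measure $n^{-2}$.

Make such a choice for each $m_q=2^q\lceil\sqrt r\,\ell\rceil$, $q=0,\dots,q_*$. Here $q_*\le2L$ is the first index with $m_{q_*}\ge r\ell/\varepsilon^2$. Set
$$\alpha_q=\sqrt{r\ell/m_q}+r\ell/m_q .$$
Then
$$\tfrac12\sqrt r\le\alpha_0\le2\sqrt r,\qquad\sqrt2\le\frac{\alpha_{q-1}}{\alpha_q}\le2,\qquad\alpha_{q_*}\le2\varepsilon,\qquad\alpha_q\sqrt{rm_q\ell/n}\le2\varepsilon.\tag{4}$$

Call level $q$ *fine* if $q\ge1$ and $\alpha_q\le\lambda$. Define
$$
\tilde A_q(x)=\begin{cases}\min_k(B_{m_q}+c)(x,k)&\text{if $q$ is fine},\\ \min_kB_{m_q}(x,k)+\lambda&\text{otherwise},\end{cases}
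\qquad A_q=\min_{q'\le q}\tilde A_{q'} .
$$
Only at fine levels does $A_q$ involve $f$. By (3), $G\le A_{q_*}$ outside a set of measure $(q_*+1)n^{-2}$. Both functions are bounded by $Cr$, so
$$\mathbb PG\le\mathbb PA_{q_*}+\varepsilon.\tag{5}$$

Put $\gamma_i=(\varphi+c)(y_i)$, $v_{q,i}=\max\{A_q(X_i),\gamma_i\}$ and $e_{q,i}=v_{q,i}-\gamma_i\ge0$. Insert $k=z_i$ in the definition of $\tilde A_q$ and use (3). Since $\lambda\le2\alpha_q$ at levels that are not fine, we get
$$\frac1n\sum_ie_{q,i}^2\le C\alpha_q^2,\qquad\max_ie_{q,i}\le C\sqrt r\,\alpha_q.\tag{6}$$

*Step 2: one event for all descriptions.* Let $D_0=A_0$, and let $D_q=A_q-A_{q-1}\le0$ for $q\ge1$. A probe is described by a kernel index and by $2r-1$ sample indices with labels. Thus $D_q$ has at most $e^{4rm_q\ell}$ possible descriptions, times $e^N$ if $q$ is fine.

For a fixed description, let $I$ contain its at most $4rm_q$ sample indices, together with $E$ if $q$ is fine. The described function is independent of $(X_i)_{i\notin I}$.

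For $b>0$ let $\psi_b(v)=-b\log(1-v/b)$. On $v\le b/2$, this function is increasing and at most $v+v^2/b$. If a bounded function $D\le b/2$ is independent of $(X_i)_{i\notin I}$, then, given $D$,
$$\mathbb E\prod_{i\notin I}\big(1-D(X_i)/b\big)\le e^{-(n-|I|)\mathbb PD/b}.$$
By Markov's inequality, with probability at least $1-e^{-x}$,
$$(n-|I|)\,\mathbb PD\le\sum_{i\notin I}\psi_b(D(X_i))+bx.\tag{7}$$

Apply (7) to every description at level $q$, with
$$x=N_q:=8rm_q\ell+N\,\mathbb 1\{q\text{ fine}\}.$$
For $q\ge1$ use $b_q=\alpha_q\sqrt{n/N_q}$. For $q=0$ use $b_0=C_1r/\varepsilon$, where the absolute constant $C_1$ ensures $|A_0|,|v_{0,i}|\le b_0/2$. All these inequalities hold together with probability at least $1-n^{-4}$. This event does not depend on $z$, $p$ or $f$. Assume that it occurs.

*Step 3: summing the levels.* We have $\frac1n\sum_iv_{0,i}^2\le Cr$ by (6), $\varphi^2\le\sigma^2$ and $\lambda^2\le r$. Since $A_0(X_i)\le v_{0,i}$, inequality (7) gives
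$$\mathbb PA_0\le\frac1n\sum_iv_{0,i}+\frac{Cr}{b_0}+\frac{b_0N_0}n+\frac{Cr^2m_0}n\le\frac1n\sum_iv_{0,i}+C\varepsilon .$$
The term $Cr^2m_0/n$ accounts for the indices in $I$.

For $q\ge1$ we have
$$D_q(X_i)\le v_{q,i}-v_{q-1,i}\in[-e_{q-1,i},0].$$
Hence $\psi_{b_q}(D_q(X_i))\le v_{q,i}-v_{q-1,i}+e_{q-1,i}^2/b_q$. Also $n\,\mathbb PD_q\le(n-|I|)\mathbb PD_q$, because $D_q\le0$. By (6) and (7),
$$\mathbb PD_q\le\frac1n\sum_{i=1}^n(v_{q,i}-v_{q-1,i})+C\alpha_q\sqrt{N_q/n}+\frac1n\sum_{i\in I}e_{q-1,i}.$$
By Cauchy–Schwarz, the probe indices contribute at most $C\alpha_q\sqrt{N_q/n}$ to the last term. At a fine level, the set $E$ contributes at most $C\sqrt r\,\alpha_q|E|/n$.

Now sum over $q$. By (4), the $\alpha_q$ of the fine levels add up to at most $C\lambda$, and we obtain
$$\mathbb PA_{q_*}\le\frac1n\sum_iv_{q_*,i}+C\big(L\varepsilon+\lambda\sqrt{N/n}+\lambda\sqrt r\,|E|/n\big).$$
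Finally, $\frac1n\sum_iv_{q_*,i}\le\frac1n\sum_i\gamma_i+C\varepsilon=\int c\,d\mu+C\varepsilon$. Together with (5), this proves the lemma. ∎

### A.2 The Two Steps of a Stage

Let $V_j(\mu)=\Psi(\mu)+\int c_j\,d\mu$.

**Lemma 8.** *Let $\Gamma$ be the largest positive part of $\int\min_k(\varphi_\mu+c_j)\,d\mathbb P-\int c_j\,d\mu$ over the steps of refresh $j$. With probability at least $1-n^{-4}$, this refresh increases $V_j$ by at most $6L\Gamma+CL\varepsilon$.*

**Proof** One step replaces a labeled point $y'$ by $y$. This changes each $H_a$ by at most $r/n$. By Taylor's formula, the change is within $r^2/n^2$ of $(\varphi_{a,\mu}(y)-\varphi_{a,\mu}(y'))/n$.

By Hoeffding's lemma, the change in $\Psi$ exceeds the $p(\mu)$-average of these changes by at most $\beta r^2/(2n^2)$. So $V_j$ increases by at most
$$\xi/n+2\beta r^2/n^2,\qquad\text{where }\xi=(\varphi_\mu+c_j)(y)-(\varphi_\mu+c_j)(y').$$
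We have $|\xi|\le3r$. Given the past, $y'$ has law $\mu$, so the conditional mean of $\xi$ is at most $\Gamma+\varepsilon$.

By Azuma's inequality, the centered variables add up to at most $Cr\sqrt{TL}\le Cn\varepsilon$ with probability at least $1-n^{-4}$. The claim follows from $T\le6nL$ and $T\beta r^2/n^2\le6\varepsilon$. ∎

**Lemma 9.** *Let $\mu$ and $\mu'$ be the window measures before and after fit $j$. With probability at least $1-2n^{-4}$, we have $\Psi(\mu')\le V_j(\mu)+C\varepsilon$.*

**Proof** Condition on everything the algorithm has read so far. Write $\lambda=\lambda_j$. Let $\delta$ and $\delta_s$ be the probabilities of $\{k\ne f_j(x)\}$ under $\mu$ and $\nu_s$. Put $g_s=2\tau g_{a_s}(\cdot\,;w)$, and let $\mathbb E_s$ denote expectation over $\tau$ and $w$ in round $s$.

By (1), Lemma 6 and the substitution $\theta=\tau^2$,
$$\mathbb E_s\int g_s\,d(\nu_s-\mu)=H_{a_s}(\nu_s)-H_{a_s}(\mu)\ge\Delta_s-\varepsilon.\tag{8}$$
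The law of each $w_i$ dominates $\tau^2\nu_s$. Hence Lemma 6 also gives $\mathbb E_s\int g_s^2\,d\nu_s\le4r$.

The update does not change if a function of $x$ alone is subtracted from $R_s$. Let $\tilde R_s$ be any such modification with $\eta|\tilde R_s|\le1$. Since $e^{-v}\le1-v+v^2$ for $|v|\le1$, the normalizing factor of the update at $x$ is at most
$$\exp\Big(\sum_k\pi_s(k|x)\big(-\eta\tilde R_s+\eta^2\tilde R_s^2\big)(x,k)\Big).$$
Take logarithms in $\pi_{m+1}(z_i|X_i)\le1$ and average over the window. This yields
$$\sum_{s=1}^m\int R_s\,d(\nu_s-\mu)\le\frac{\delta\ell+2/n}\eta+\eta\sum_{s=1}^m\int\tilde R_s^2\,d\nu_s.\tag{9}$$
We distinguish two cases.

- If $\eta=\varepsilon/(100r)$, take $\tilde R_s=R_s$. Then $\eta\,\mathbb E_s\int\tilde R_s^2\,d\nu_s\le9r\eta\le\varepsilon$.
- If $\eta=\lambda/(100r^2)$, take $\tilde R_s(x,k)=R_s(x,k)-R_s(x,f_j(x))$. Then $|\tilde R_s|\le5r\,\mathbb 1\{k\ne f_j(x)\}$, so $\eta\int\tilde R_s^2\,d\nu_s\le\lambda\delta_s/4$.

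The penalty contributes $\lambda(\delta_s-\delta)/4$ to each term on the left of (9). In both cases, (8), (9) and the choice of $m$ give
$$\mathbb E\,\frac1m\sum_s\Delta_s\le2\varepsilon+\frac{\lambda\delta}4+\frac{\delta\ell+2/n}{\eta m}\le3\varepsilon+\frac{\lambda\delta}2 .$$

The gaps are nonnegative, because the list contains $1-h_a$ along with $h_a$. By Markov's inequality, each run contains a gap of at most $6\varepsilon+\lambda\delta$ with probability at least $1/2$. Thus, with probability at least $1-n^{-4}$, the measure $\nu$ of the selected rule satisfies
$$\Psi(\nu)\le\Psi(\mu)+\lambda\delta+7\varepsilon=V_j(\mu)+7\varepsilon.$$

The numbers $u_j$ have not been read before, so the new labels are independent draws from $\pi$. The mean of $H_a(\mu')$ is within $r^2/n$ of $H_a(\nu)$, since only tuples with a repeated index contribute to the difference. Changing one label changes $H_a(\mu')$ by at most $r/n$. McDiarmid's inequality gives $\max_a|H_a(\mu')-H_a(\nu)|\le C\varepsilon$ with probability at least $1-n^{-4}$. ∎

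### A.3 Proof of Theorem 1

Let $A\ge1$ be an absolute constant, to be chosen below. The constants $C$ do not depend on it. Put $\delta_j^*=AL^4\varepsilon/\lambda_j$.

*Step 1: the possible outputs of a fit.* One run of fit $j$ draws $t=(2r-1)m$ labeled points, which we call slots. By the choice of $\eta$,
$$m\le Cr^2\ell/\lambda_j^2,\qquad t\le Cr^2\ell/(\varepsilon\lambda_j)\le Cn .$$
We generate a slot from a uniform window position and two uniform numbers. The first number decides between $\mu$ and $\nu_s$, and the second draws a label from $\pi_s$ if needed. Draw all these variables, and the variables $\tau$, in advance and independently of the data. Let $E_{j+1}$ be the set of positions used in any run.

Given these variables, $f_j$ and the points at the positions $E_{j+1}$, the function $f_{j+1}$ is determined by three things:

- the selected run and round;
- the indices $a_1,\dots,a_m$ of that run;
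- the slots of that run whose window label differs from $f_j$, together with those labels.

Let $\mathcal F_{j+1}$ list the functions obtained from all such choices with at most $2t\delta_j^*+5L$ differing slots. The logarithm of its length is at most
$$\log(\lceil6L\rceil m)+m\log M+(2t\delta_j^*+5L)\log(tK+1)\le N_{j+1}:=CAL^4r^2\ell^2/\lambda_j^2 .$$
Since $|E_{j+1}|\le\lceil6L\rceil t$, we have
$$\lambda_j\sqrt{N_{j+1}/n}\le C\sqrt A\,L^2\varepsilon,\qquad\lambda_j\sqrt r\,|E_{j+1}|/n\le C\varepsilon.\tag{10}$$

If a fraction $\delta$ of the window labels differ from $f_j$, the number of differing slots in a run is binomial with mean $t\delta$. It exceeds $2t\delta+5L$ with probability at most $n^{-5}$. Outside an event of probability $n^{-4}$, therefore,
$$\delta\le\delta_j^*\quad\Longrightarrow\quad f_{j+1}\in\mathcal F_{j+1}.\tag{11}$$

*Step 2: independence.* The overwritten positions are independent of the data. A refresh misses some position with probability at most $ne^{-T/n}\le n^{-4}$. Condition on a schedule in which no refresh misses a position, and on the variables drawn in advance in Step 1.

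Every window then consists of $n$ i.i.d. points. The points present at the end of refresh $j$ were all drawn after $f_j$ was fixed. The list $\mathcal F_{j+1}$ depends on them only through the positions $E_{j+1}$. So this window, and every window during refresh $j+1$, satisfies the independence hypothesis of Lemma 7 with $\mathcal F_{j+1}$ and $E_{j+1}$. For refresh $0$ take $\mathcal F_0=\{f_0\}$ and $E_0=\emptyset$.

Now remove the conditioning and take a union bound. Except with probability $CnL^2n^{-4}$, Lemma 7 applies at every refresh step, and Lemmas 8 and 9 and implication (11) apply at every stage.

*Step 3: induction over the stages.* Initially $V_0\le\log(M)/\beta+\lambda_0\le2\varepsilon$. Suppose that $f_j\in\mathcal F_j$. Lemma 7 and (10) give $\Gamma\le C\sqrt A\,L^2\varepsilon$ during refresh $j$. By Lemmas 8 and 9, stage $j$ increases the potential by at most $C\sqrt A\,L^3\varepsilon$. Here we use that the penalty $c_{j+1}$ vanishes on the relabeled window.

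There are at most $L$ stages. As long as the induction runs, the potential at the end of each refresh and each fit is therefore at most $C\sqrt A\,L^4\varepsilon$. Choose $A$ so that this is at most $AL^4\varepsilon$. Since $\Psi\ge0$, the fraction of differing labels after refresh $j$ is at most $\delta_j^*$. By (11), $f_{j+1}\in\mathcal F_{j+1}$, and the induction continues.

The final window measure $\mu'$ is labeled by $f=f_{J+1}\in\mathcal F_{J+1}$ and satisfies
$$\max_a|H_a(\mu')-H_a(\mu^0)|\le AL^4\varepsilon.\tag{12}$$

*Step 4: passing to the population.* Since $\lambda_J>\sqrt r/2$, (10) gives
$$\sqrt{rN_{J+1}/n}\le C\sqrt A\,L^2\varepsilon,\qquad r|E_{J+1}|/n\le C\varepsilon.$$
In particular, $|E_{J+1}|\le n/2$. Apply (2) to the points outside $E_{J+1}$, for every kernel and every member of $\mathcal F_{J+1}$. With probability at least $1-n^{-4}$, all these U-statistics are within $C\sqrt A\,L^2\varepsilon$ of their means.

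For $f$, such a statistic differs from $H_a(\mu')$ by at most the probability that $r$ uniform positions repeat or meet $E_{J+1}$. This is at most $C\varepsilon$. Likewise, $|H_a(\mu^0)-Q_n^{h_a}(z)|\le r^2/n$. Together with (12), this proves the error bound.

*Step 5: resources.* The algorithm uses $(J+1)T=O(nL^2)$ fresh points. Every integral it needs is the mean of a kernel under a distribution from which it can sample. An average of $\lceil n^7\ell\rceil$ draws estimates such an integral within $n^{-3}$, except with probability $2e^{-2n\ell}$.

This accuracy suffices to make every choice in Figure 1 within $\varepsilon$. Outside an event of probability $n^{-4}$, the implementation thus coincides with a run of the kind analyzed above. The function $f_{j+1}$ is stored through $f_j$ and at most $m\le Cn$ probes. This gives the time bounds.

*Step 6: a deterministic output.* Let $\mathbb P$ be atomless on $\mathbb R^d$. Use $n$ more points to cut the lexicographic order into $n+1$ cells. Their masses are distributed as uniform spacings. With probability at least $1-n^{-4}$, all are at most $p_*=6L/n$.

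Draw one vector $(u_0,\dots,u_J)$ for each cell and use it throughout that cell. The expected quality changes by at most the probability that two of $r$ points share a cell, which is at most $r^2p_*$. Redrawing the vector of a cell of mass $p$ changes a quality by at most $rp$. By McDiarmid's inequality, all qualities are within $Cr\sqrt{p_*\ell}\le C\varepsilon$ of their means with probability at least $1-n^{-4}$.

The failure probabilities in all six steps add up to less than $1/n$. ∎

### A.4 Proof of Theorem 2

Choose $f^*$ with $Q(f^*)\le Q^*+\rho/2$ and label the sample by $f^*$. By (2), with probability at least $1-1/n$ this labeling has empirical cost at most $Q^*+\rho$. Then $Q_n(z)\le\kappa(Q^*+\rho)+\gamma$. Theorem 1 adds at most $\rho$. ∎

### A.5 Proof of Theorem 3

*The construction.* Let $b=\lfloor\log_2K\rfloor$, $B=\lceil r^{3/2}\rceil$ and $D=Bb^2$. Read labels as vectors in $\mathbb F_2^b$ through a fixed surjection. The space consists of *row points* $(q,i,j,s)\in[B]\times[b]^2\times\mathbb F_2$ and *column points* $(q,u)\in[B]\times\mathbb F_2^b$. We call $q$ the block of the point.

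Let $\tau=\frac12\min\{r^{-1/2},\sqrt{D/n}\}$. For $\omega\in\mathbb F_2^{[B]\times[b]^2}$, define $\mathbb P_\omega$ as follows. With probability $1/2$, draw a uniform column point. Otherwise draw a row point with $(q,i,j)$ uniform and $s=\omega_{qij}$ with probability $(1+\tau)/2$.

A row point with label $v$ *conflicts* with a column point with label $v'$ if their blocks agree and $\langle v,u\rangle\ne v'_i$. The *score* $\xi$ of a labeled point is $(-1)^{v_j+s}$ for a row point and $0$ for a column point. The kernel is
$$h=\tfrac12\,\mathbb 1\{\text{some pair conflicts}\}+\tfrac1{512}\Big(1-\sin\frac{\xi_1+\dots+\xi_r}{\sqrt r}\Big).$$

*Conflicts.* Fix a randomized clustering $f$. For each $(q,i)$, let $Z_{qi}\in\mathbb F_2^b$ be a row label that is least likely to conflict with a random column point of block $q$ labeled by $f$. The array $Z$ depends only on $f$.

Two distinct labels have different inner products with half of all $u$. Hence every label other than $Z_{qi}$ conflicts with probability at least $1/4$.

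Let $\chi$ be the probability that a random row point is not labeled by its $Z_{qi}$. Let $W$ count the conflicting pairs among $r$ points. Then
$$\mathbb EW\ge\frac{r(r-1)\chi}{16B}\ge\frac{\sqrt r\,\chi}{64},\qquad\mathbb EW^2\le(\mathbb EW)^2+\Big(1+\frac{2r}B\Big)\mathbb EW.$$
The second bound holds because a third point falls in a given block with probability $1/B$. Since $B\ge r$, the second moment inequality gives
$$\Pr(W>0)\ge\frac{\mathbb EW}{3+\mathbb EW}\ge\frac{\min\{64,\sqrt r\chi\}}{256}.\tag{13}$$

*Scores.* Let $x$ be the mean score of a row point, and put $\theta=r^{-1/2}$. The sine has mean $S(x)=\operatorname{Im}\zeta(x)^r$, where
$$\zeta(x)=\tfrac12(1+\cos\theta+\mathrm i\,x\sin\theta).$$
As $|\zeta|\le1$, we have $|S'|\le\sqrt r/2$. For $|x|\le\theta$ we have $|\zeta-1|\le3/(4r)$. Then $\operatorname{Re}\zeta^{r-1}\ge1/4$, and so $S'(x)\ge\sqrt r/10$.

Let $e$ be the fraction of the $D$ entries in which $Z$ and $\omega$ differ. Then $|x-\tau(1-2e)|\le2\chi$, and therefore
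$$S(x)\le S(\tau(1-2e))+\min\{2,\sqrt r\chi\}.$$
By (13), the conflict term outweighs this gain. Hence $Q(f)\ge(1-S(\tau(1-2e)))/512$.

Label the row points by $\omega_{qi}$ and the column points by $(\langle\omega_{qi},u\rangle)_{i\le b}$. This clustering has no conflicts and costs $(1-S(\tau))/512$. It follows that
$$Q(f)-Q^*\ge\sqrt r\,\tau e/2560.$$

*Estimating $\omega$.* Draw $\omega$ uniformly. If two arrays differ in one entry, the laws of the $n$-point samples have Kullback–Leibler divergence at most $2n\tau^2/D\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So every estimator errs on each entry with probability at least $1/4$, and $\mathbb Ee\ge1/4$.

For some $\omega$, the expected excess is thus at least an absolute constant times $\min\{1,\sqrt{rD/n}\}$. Since $\sqrt{rD}\ge r^{5/4}b$, the theorem follows. ∎

### A.6 Proof of Theorem 4

Apply Theorem 1 to the numerators and denominators in the table and to the two terms of the modularity. The numerator of WSS is halved first. After symmetrization, these are $O(K)$ kernels of order four with values in $[0,1]$. This gives the first claim.

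For the second, let $x,x'\in[0,1]$ and $y,y'\in[0,1]$ satisfy $|x-x'|\le\rho$, $|y-y'|\le\rho$ and $y'\ge a\ge2\rho$. Then $y\ge a/2$, and
$$|x/y-x'/y'|\le2\rho/a+2\rho/a^2\le4\rho/a^2.$$
Sum over the clusters and restore the factor two for WSS. ∎

### A.7 Proof of Theorem 5

A map from a set into the leaves of a rooted tree induces a hierarchy. Its clusters are the nonempty preimages of subtrees, together with the singletons.

**Lemma 10.** *There is a rooted tree $U_n$ with at most $n^3$ leaves such that every hierarchy on at most $n$ points is induced by an injection into its leaves. The tree and the injection can be computed in polynomial time.*

**Proof** Let $S_0$ be the empty sequence, and let $S_w$ be the concatenation of $S_{\lfloor w/2\rfloor}$, $(w)$ and $S_{\lfloor w/2\rfloor}$. Every sequence of positive integers with sum at most $w$ is termwise dominated by a subsequence of $S_w$. To see this, match the first term whose partial sum exceeds $w/2$ with the middle entry, and apply induction on both sides. If there is no such term, use one side only.

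Let $U_1$ be a single leaf. For $n\ge2$, take a path starting at the root with one node for each entry of $S_n$. Below a node with entry $w$, attach a copy of $U_{\min\{\lfloor w/i\rfloor,\lfloor n/2\rfloor\}}$ for each $i=1,\dots,w$. The $j$th level of the recursion for $S_n$ has $2^j$ entries of size at most $n/2^j$. By induction, the number of leaves is at most
$$n^3\Big(\frac18+\sum_{i\ge2}i^{-3}+\sum_{j\ge1}4^{-j}\sum_{i\ge1}i^{-3}\Big)<n^3 .$$

Consider a hierarchy on $n'$ points, with $2\le n'\le n$. Its clusters of size above $n'/2$ form a chain $C_1\supset\dots\supset C_q$. Put $C_{q+1}=\emptyset$ and $w_j=|C_j\setminus C_{j+1}|$. Assign these clusters, in order, to path nodes whose entries dominate the $w_j$.

The $i$th largest child of $C_j$ other than $C_{j+1}$ has at most $\min\{w_j/i,n/2\}$ points. Embed it recursively into the $i$th tree attached to the assigned node. An unused path node induces either the empty set or one of the $C_j$, so no additional cluster arises. ∎

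We can now encode each kind of structure by labels from a set that is fixed in advance.

- For a partition of the sample, number the blocks by elements of $[n]$.
- For a ranking, use the ranks of the tie classes in $[n]$.
- For a hierarchy, use the leaves of $U_n$.
- For an embedding, round each coordinate to a multiple of $1/n$. This needs $(n+1)^d$ labels and changes $Q_n$ by at most $1/n$.

In each case, the labels of $r$ points determine the structure on their indices. The objective is therefore a kernel in the sense of Section 2, with $\log K\le Cd\log n$, and Theorem 1 applies. The proof of Theorem 2 carries over, using the restriction to the sample of a nearly optimal structure on $\mathcal X$. ∎

## References

S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *CCC*, 2014.

S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

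N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67(2), 2003.

B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *SODA*, 2011.

X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

Y. Bengio, J.-F. Paiement, P. Vincent, O. Delalleau, N. Le Roux, and M. Ouimet. Out-of-sample extensions for LLE, Isomap, MDS, eigenmaps, and spectral clustering. In *NIPS 16*, 2004.

M. Bernasconi, M. Castiglioni, A. Celli, G. Farina, and G. Malavolta. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203, 2026.

G. Biau, L. Devroye, and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory*, 54(2), 2008.

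G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. In *STOC*, 2025. arXiv:2410.13548.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck and U. von Luxburg. Nearest neighbor clustering: A baseline method for consistent clustering with arbitrary objective functions. *Journal of Machine Learning Research*, 10:657–698, 2009.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4), 2012.

M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *SODA*, 2017.

S. Clémençon. On U-processes and clustering performance. In *NIPS 24*, 2011.

S. Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, 2016.

V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

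Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1), 1997.

P. Gawrychowski, F. Kuhn, J. Łopuszański, K. Panagiotou, and P. Su. Labeling schemes for nearest common ancestors through minor-universal trees. In *SODA*, 2018.

O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 45(4), 1998.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: Go greedy. In *SODA*, 2008.

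A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

D. Pollard. Strong consistency of k-means clustering. *Annals of Statistics*, 9(1), 1981.
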